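\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Structural averaged stability \\ of linear ensemble systems}
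\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which sparsity patterns admit a linear ensemble system, continuous in a parameter $\sigma\in[0,1]$, whose average state tends to zero whenever the individual systems start from a common state. We give a necessary and sufficient condition that can be checked in polynomial time. Each strong component must admit a Hamiltonian decomposition with signed weights, have period at most two and, unless it contains two disjoint cycles, satisfy a congruence condition on its cycle lengths. The decay can be made exponential if and only if, in addition, every component is aperiodic. In particular, exponential decay is possible for some patterns in which every matrix is singular, and for some in which every matrix has trace zero.
\end{abstract}

\section{Introduction}

Let $\Sigma:=[0,1]$, let $A\in\mathrm{C}^0(\Sigma,\R^{n\times n})$, and consider the ensemble
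\begin{equation}\label{eq:ensemble}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma),\qquad x(0,\sigma)=x_0,\qquad \sigma\in\Sigma .
\end{equation}
Its average state $\int_0^1x(t,\sigma)\dd\sigma$ equals $\Phi(t)x_0$, where
\[
\Phi(t):=\int_0^1e^{tA(\sigma)}\dd\sigma=\sum_{k\ge0}\frac{t^k}{k!}\int_0^1A^k(\sigma)\dd\sigma .
\]
We call the ensemble \emph{averaged stable} if $\Phi(t)\to0$ as $t\to\infty$, and \emph{exponentially averaged stable} if $\|\Phi(t)\|\le Ce^{-ct}$ for some $C,c>0$ and all $t\ge0$. These are the stability counterparts of averaged controllability~\cite{Z}. For instance, if an input term $Bu(t)$ with constant $B$ is added to~\eqref{eq:ensemble}, then $\Phi(t)B$ is the impulse response of the average, and its derivatives at $t=0$ are the blocks of the averaged controllability matrix.

A sparsity pattern is a digraph $\G=(V,\E)$ on nodes $\alpha_1,\ldots,\alpha_n$, with self-loops allowed. Let $\M(\G)$ be the space of real $n\times n$ matrices whose $ji$th entry is zero whenever $(\alpha_i,\alpha_j)\notin\E$, and let $\V(\G):=\mathrm{C}^0(\Sigma,\M(\G))$. Cycles are directed and simple, and ``disjoint'' means node-disjoint. A \emph{Hamiltonian decomposition} is a family of disjoint cycles covering all the nodes.

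Our question combines two structural problems, which we review before stating it.

\subsection{Structural stability}

A pattern $\G$ is \emph{structurally stable} if $\M(\G)$ contains a Hurwitz matrix. The basic conditions are due to Belabbas~\cite{B}.

\begin{theorem}\label{thm:B}
If $\G$ is structurally stable, then every strong component has a self-loop and, for each $k=1,\ldots,n$, some subgraph on $k$ nodes admits a Hamiltonian decomposition. If such subgraphs exist and can be chosen nested, then $\G$ is structurally stable.
\end{theorem}

The problem has been solved for symmetric patterns; see~\cite{BK}. In general, neither condition of Theorem~\ref{thm:B} is exact, even for strongly connected patterns, and the sufficient one is NP-complete~\cite{PRP}.

\subsection{Structural averaged controllability}

Gharesifard and Chen~\cite{GC} asked which patterns, with input nodes added, admit a pair $(A,B)$ for which the columns of $\int_0^1A^k(\sigma)B(\sigma)\dd\sigma$, $k\ge0$, span $\R^n$. Using a star with a self-loop at its center, they showed that the average can be controllable although the pattern forces every individual system to be uncontrollable. The patterns in question have since been characterized for a single input~\cite{CG} and for several inputs~\cite{NCG}. The conditions are accessibility and a matching condition on the nodes that cannot be reached from a cycle, so the lengths of the cycles play no role. By contrast, controlling the whole ensemble requires a Hamiltonian decomposition~\cite{C}.

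\subsection{Structural averaged stability}

We ask whether, and for which patterns, averaging can likewise produce stability.

\begin{definition}
A sparsity pattern $\G$ is {\bf structurally (exponentially) averaged stable} if system~\eqref{eq:ensemble} is (exponentially) averaged stable for some $A\in\V(\G)$.
\end{definition}

To our knowledge, this notion has not been studied. It differs from averaged controllability in two respects. It constrains all the moments $\int_0^1A^k\dd\sigma$ at once, whereas full rank is certified by finitely many blocks. Moreover, no function $B(\sigma)$ is available to change signs, so the individual systems are combined with positive weights.

Section~\ref{sec:main} opens with a characterization of both versions of the property. Section~\ref{sec:comp} compares them with structural stability, and Sections~\ref{sec:nec} and~\ref{sec:suf} prove necessity and sufficiency. An algebraic inversion formula is proved in the Appendix.

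\section{Main Results and Proofs}\label{sec:main}

A \emph{signed Hamiltonian decomposition} of a digraph is an assignment of real weights to its cycles such that, at every node, the weights of the cycles through that node sum to one. For a strongly connected digraph with at least one cycle, let
\[
d:=\gcd\{\text{cycle lengths}\},\qquad g:=\gcd\{\text{differences of cycle lengths}\},
\]
with $g=0$ if all cycles have the same length. The number $d$ is the \emph{period}, and it divides $g$.

\begin{theorem}\label{thm:main}
A sparsity pattern is structurally averaged stable if and only if each of its strong components satisfies the following conditions:
\begin{enumerate}[(1)]
\item it admits a signed Hamiltonian decomposition;
\item $d\le2$;
\item it contains two disjoint cycles, or $g\in\{0,d\}$.
\end{enumerate}
The pattern is structurally exponentially averaged stable if and only if, in addition, $d=1$ for each strong component.
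\end{theorem}

Our proof of necessity only uses that $A$ is bounded and measurable, so the theorem holds for that class of ensembles as well.

\begin{corollary}
Both properties can be decided in polynomial time.
\end{corollary}

\begin{proof}
Let $\G$ be strongly connected. Condition (1) holds if and only if some matrix in $\M(\G)$ has all row and column sums equal to one, which is a system of linear equations. Indeed, a signed decomposition yields such a matrix as a weighted sum of adjacency matrices of cycles. Conversely, such a matrix is a circulation. It becomes nonnegative after adding a large multiple of the sum of all cycles, and is therefore a linear combination of cycles.

The period is found by breadth-first search, and McCuaig~\cite{Mc} gives a polynomial-time test for the existence of two disjoint cycles. If there are none, then the coefficient of $z^k$, $k\ge 1$, in $\det(I-zJ)$, with $J$ the adjacency matrix, is minus the number of cycles of length $k$. This determines $g$.
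\end{proof}

We make two reductions. First, $A$ is block triangular with respect to the strong components, and the diagonal blocks of $e^{tA}$ are the exponentials of those of $A$. As we are free to set the other blocks to zero, it suffices to prove Theorem~\ref{thm:main} for strongly connected patterns. Second, $\Phi$ depends only on the law of $A$, which is a probability measure on $\M(\G)$. To pass from a law to an element of $\V(\G)$, we use a theorem of Schoenfeld~\cite{S}.

\begin{lemma}\label{lem:peano}
Let $\mu$ be a Borel probability measure on a Euclidean space whose support is a continuous image of $[0,1]$. Then $\mu$ is the image of Lebesgue measure on $[0,1]$ under a continuous map.
\end{lemma}

\subsection{Comparison between different notions of structural stability}\label{sec:comp}

Taking $A$ constant shows that a structurally stable pattern is structurally exponentially averaged stable. The converse fails for the star of~\cite{GC} with its edges taken in both directions, and the ensemble can be written down.

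\begin{proposition}\label{prop:star}
Let $n\ge3$, and let $\G$ consist of a self-loop at $\alpha_1$ and the edges $(\alpha_1,\alpha_i)$, $(\alpha_i,\alpha_1)$, $i=2,\ldots,n$. Every matrix in $\M(\G)$ has rank at most two, yet there is an $A\in\V(\G)$ with
\[
\Phi(t)=e^{-t}\begin{bmatrix}1&0\\0&(1+t)I_{n-1}\end{bmatrix}.
\]
\end{proposition}

\begin{proof}
The nonzero entries lie in one row and one column, which gives the bound on the rank. Let $\rho:=\sqrt{n-1}$ and $\lambda:=-1+\rho e^{i\theta}$. With $w:=s+1$, put
\[
\chi(s):=(s-\lambda)(s-\bar\lambda)=w^2-2\rho w\cos\theta+\rho^2 .
\]
We use the standard integral $\frac2\pi\int_0^\pi\sin^2\theta\,\chi(s)^{-1}\dd\theta=\max(w,\rho)^{-2}$, valid for $w>0$. It shows that $\frac2\pi\rho^2\sin^2\theta/\chi(0)$ is a probability density on $[0,\pi]$. Let $\theta$ have this density, let $v$ be independent of $\theta$ and uniform on the unit sphere of $\R^{n-1}$, and set
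\[
A:=\begin{bmatrix}2\re\lambda&-|\lambda|v^\top\\|\lambda|v&0\end{bmatrix}.
\]
By Lemma~\ref{lem:peano}, this law is realized in $\V(\G)$. Since $\chi(0)=|\lambda|^2$ and $\chi(s)-w\chi(0)=(w-1)(w-\rho^2)$, the same integral gives, for large real $s$,
\[
\mathbb{E}\frac1{\chi(s)}=\frac1{s(s+1)},\qquad \mathbb{E}\frac{|\lambda|^2}{\chi(s)}=\frac{\rho^2}{(s+1)^2}.
\]
The off-diagonal blocks of $(sI-A)^{-1}$ are odd in $v$ and have mean zero. The diagonal blocks are $s/\chi(s)$ and $s^{-1}(I-|\lambda|^2vv^\top/\chi(s))$. As $\mathbb{E}\,vv^\top=I/\rho^2$, their means are $(s+1)^{-1}$ and $(s+2)(s+1)^{-2}I$. Inverting the Laplace transform gives the result.
\end{proof}

The two averaged notions also differ. For the cycle of length two, the choice
\begin{equation}\label{eq:rotation}
A(\sigma)=\begin{bmatrix}0&\sigma\\-\sigma&0\end{bmatrix}
\end{equation}
gives $\Phi(t)=O(1/t)$, while Proposition~\ref{prop:period} below excludes exponential decay.

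\subsection{On the necessity of the conditions}\label{sec:nec}

From now on, $\G$ is strongly connected. We write $\dg(A)$ for the vector of diagonal entries of $A$, $\mathbf 1$ for the vector of ones, and $\langle u,v\rangle:=u^\top v$, also for complex vectors. Let $U\subseteq\R^n$ be the span of the indicator vectors of the node sets of the cycles. Condition (1) says that $\mathbf 1\in U$.

\begin{lemma}\label{lem:U}
We have $\dg(A^k)\in U$ for all $A\in\M(\G)$ and $k\ge1$. Consequently, condition (1) is necessary for structural averaged stability.
\end{lemma}

\begin{proof}
The $i$th entry of $\dg(A^k)$ is the total weight of the closed walks of length $k$ that start at $\alpha_i$. Averaging over cyclic shifts, we see that $\dg(A^k)$ is a linear combination of the vectors counting the visits of closed walks to the nodes. Each of these is a sum of indicator vectors of cycles. If $\mathbf 1\notin U$, choose $c\perp U$ with $\langle c,\mathbf 1\rangle=1$. Then $\langle c,\dg\Phi(t)\rangle=1$ for all $t$.
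\end{proof}

The other two obstructions are detected by $\varphi(t):=\tr\Phi(t)$. This is an entire function of exponential type with $\varphi(0)=n$.

\begin{proposition}\label{prop:period}
If $d\ge3$, then $\varphi(t)$ does not tend to zero. If $d=2$, then it does not decay exponentially.
\end{proposition}

\begin{proof}
Since $\tr A^k=0$ unless $d\mid k$, we have $\varphi(e^{2\pi i/d}t)=\varphi(t)$. Let $d\ge3$ and suppose that $\varphi$ is bounded on $[0,\infty)$. It is then bounded on $d$ rays, which divide the plane into sectors of opening less than $\pi$. By the theorems of Phragm\'en--Lindel\"of and Liouville, $\varphi\equiv n$.

If $d=2$, then $\varphi$ is even. Exponential decay would make its Fourier transform real analytic and, by the Paley--Wiener theorem, compactly supported. This would force $\varphi\equiv0$.
\end{proof}

When condition (3) fails, there are rays in $\C$ that contain no eigenvalue of any matrix in $\M(\G)$. Such excluded directions were studied by Michel, O'Donncha and Basu~\cite{MOB}, for sparse polynomials and for some families of digraphs. We show that the contributions of eigenvalues on the two sides of such rays cannot cancel each other.

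\begin{proposition}\label{prop:rays}
If $\G$ has no two disjoint cycles and $g\notin\{0,d\}$, then $\varphi(t)$ does not tend to zero.
\end{proposition}

\begin{proof}
Suppose that $\varphi(t)\to0$. All cycle lengths have the same residue $\ell$ modulo $g$, and $0<\ell<g$ because $g\ne d$. Two different lengths occur, so $n>\ell$. As no two cycles are disjoint, every $A\in\M(\G)$ satisfies
\[
p_A(z):=\det(I-zA)=1-z^\ell f_A(z^g)
\]
for a real polynomial $f_A$. On the rays $\arg z=\pm\pi/g$, the values of $p_A$ lie on the lines $1+e^{\pm i\pi\ell/g}\R$, which miss the origin. Hence, with
\[
S:=\{s\ne0:|\arg s|<\pi/g\}\subseteq\{\re s>0\},
\]
no matrix in $\M(\G)$ has an eigenvalue on $\partial S\setminus\{0\}$.

\emph{Step 1: Almost every $A(\sigma)$ has no eigenvalue in $S$.}
Let $\nu$ be the average over $\sigma$ of the counting measure of the eigenvalues of $A(\sigma)$, so that $\varphi(t)=\int e^{t\lambda}\dd\nu(\lambda)$. The range of $A$ has compact closure in $\M(\G)$, so $\supp\nu$ is compact and misses $\partial S\setminus\{0\}$. Let $\nu_1$ be the restriction of $\nu$ to $S$, let $\nu_2:=\nu-\nu_1$, and put $C_i(s):=\int(s-\lambda)^{-1}\dd\nu_i(\lambda)$.

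The Laplace transform $\hat\varphi$ is holomorphic for $\re s>0$, where $|\hat\varphi(s)|\le C/\re s$. It equals $C_1+C_2$ for large real $s$. By analytic continuation along the two rays, this equality holds at all points of $S$ in some neighborhood of $\partial S\setminus\{0\}$. Therefore
\[
D:=\begin{cases}\hat\varphi-C_2&\text{on }S,\\ C_1&\text{on }\C\setminus(S\cup\{0\})\end{cases}
\]
is holomorphic on $\C\setminus\{0\}$, and it satisfies $|D(s)|\le C/\dist(s,\partial S)$.

Because $\partial S$ lies in two lines, the mean of $\log(|s|/\dist(\cdot,\partial S))$ over the disc with center $s$ and radius $|s|/2$ is bounded above independently of $s$. Since $\log|D|$ is subharmonic, $sD(s)$ is bounded, and hence constant. Expanding $C_1$ at infinity gives $\int\lambda\,\dd\nu_1=0$. As $\re\lambda>0$ on $S$, we obtain $\nu_1=0$.

\emph{Step 2: The remaining matrices.}
For almost every $\sigma$, the polynomial $p:=p_{A(\sigma)}$ has no zero in the closed sector $0\le\arg z\le\pi/g$. Take the continuous branch of $\arg p$ on this sector that vanishes at $z=0$. It is zero on the positive axis, and less than $\pi\ell/g$ on the other ray. Along a large circular arc from the first ray to the second, it increases by $(\deg p)\pi/g+o(1)$. Thus $\deg p\le\ell$, and $p(z)=1+c(\sigma)z^\ell$ with $c(\sigma)\ge0$. Counting roots with multiplicity, we get
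\[
\varphi(t)=n-\ell+\int_0^1\sum_{\lambda^\ell=-c(\sigma)}e^{t\lambda}\,\dd\sigma .
\]
If $\ell=1$, then $\varphi(t)\ge n-1>0$. If $\ell=2$, the sum is $2\cos(t\sqrt{c(\sigma)})$, so $T^{-1}\int_0^T\varphi$ has a limit that is at least $n-2>0$. If $\ell\ge3$, then $\varphi(e^{2\pi i/\ell}t)=\varphi(t)$, and $\varphi\equiv n$ as in Proposition~\ref{prop:period}. Each case contradicts $\varphi(t)\to0$.
\end{proof}

This proves the necessity part of Theorem~\ref{thm:main}.

\begin{example}
None of the three conditions follows from the other two. A $2$-cycle and a $3$-cycle sharing exactly one node violate only (1). A $3$-cycle violates only (2). A $3$-cycle with one self-loop has $d=1$ and $g=2$, and violates only (3).
\end{example}

\subsection{On the sufficiency of the conditions}\label{sec:suf}

A single self-loop is handled by $A\equiv-1$, and a single $2$-cycle by~\eqref{eq:rotation}. We may therefore work under the following assumption, here and in the Appendix.

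\begin{assumption}\label{ass}
The digraph $\G$ is strongly connected, satisfies (1)--(3), and is not a single cycle.
\end{assumption}

It implies that \emph{$\G$ has two disjoint cycles or $g=d$}. Otherwise $g=0$ and no two cycles are disjoint, so $\G$ is a single self-loop or a star of $2$-cycles. In a star, condition (1) forces every cycle to have weight one, so there is only one cycle.

We will build a positive measure $\mu_0$ on $\M(\G)$ whose eigenvalues fill a domain $\Omega$ around the origin, up to finitely many rays. Apart from a decaying part, the moments of $\mu_0$ are represented on a \emph{compact} subset of $\Omega$. Moments of this kind can essentially be reproduced by bounded densities with respect to $\mu_0$. An approximation argument then makes the correcting density small, which preserves positivity.

\subsubsection{Eigenvalues in every direction}

\begin{lemma}\label{lem:angles}
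For every $\theta_0\in\R$ there is a real analytic map $\theta\mapsto A_\theta\in\M(\G)$, defined near $\theta_0$, such that $e^{i\theta}$ is an eigenvalue of $A_\theta$. For $\theta_0=0$, it can be chosen so that the only positive eigenvalue of $A_0$ is $1$, with algebraic multiplicity two.
\end{lemma}

\begin{proof}
We use two kinds of subgraphs. Call two cycles \emph{adjacent} if they meet and their union contains exactly two cycles. If their lengths are $a$ and $b$, put weights $x$ and $y$ on a private edge of each, weight one on their other edges, and zero elsewhere. Then
\begin{equation}\label{eq:two}
\det(I-zA)=1-xz^a-yz^b .
\end{equation}
Any two cycles $C\ne C'$ are joined by a sequence of adjacent cycles. By strong connectivity, it suffices to check this when they share a node $v$. Follow both from $v$ until they part, and continue along $C'$ until it next meets $C$. Rerouting $C$ along this piece of $C'$ gives a cycle through $v$ that is adjacent to $C$ and has a longer initial segment in common with $C'$. Repeating this step leads to $C'$.

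Next, suppose that $\G$ has two disjoint cycles. Choose such cycles $C,C'$ with the distance from $C$ to $C'$ minimal. Let $P$ and $P'$ be shortest paths from $C$ to $C'$ and from $C'$ to $C$. They have no common interior node. Otherwise, following $P$ to the first such node and returning along $P'$ and $C$ would give a cycle disjoint from $C'$ and closer to it. So $C\cup C'\cup P\cup P'$ has exactly three cycles, each with a private edge, and the third meets both $C$ and $C'$. If their lengths are $a,b,c$, suitable weights give
\begin{equation}\label{eq:three}
\det(I-zA)=(1-xz^a)(1-z^b)-yz^c,
\end{equation}
where $x$ and $y$ are again free entries of $A$.

Put $z:=e^{-i\theta}$ and $\zeta:=e^{-i\theta_0}$, and let $H$ be the group of integers $k$ with $\zeta^k\in\R$. We need real $x,y$, analytic in $\theta$, for which the determinant vanishes.

\emph{Case $d\notin H$.} If the cycle lengths are not all congruent modulo $H$, then two adjacent cycles have $a-b\notin H$. Near $\theta_0$, the numbers $z^a,z^b$ are then a real basis of $\C$, and we solve~\eqref{eq:two} for $x,y$. Otherwise $g\in H$, so $g\neq d$ and there are two disjoint cycles. Moreover, no cycle length is in $H$, since then all of them, and $d$, would be. In~\eqref{eq:three}, $\zeta^{a-c}$ is therefore real and $\zeta^b$ is not. Hence $z^a(1-z^b)$ and $z^c$ are a real basis of $\C$ near $\theta_0$, and we can again solve for $x,y$.

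\emph{Case $d\in H$.} We can realize~\eqref{eq:two}, with arbitrary $x,y$, for some distinct multiples $a,b$ of $d$. If $g\ne0$, we use adjacent cycles of different lengths. If $g=0$, we use~\eqref{eq:three}, which reads $1-(1+x+y)z^d+xz^{2d}$, and make an affine change of parameters. Now take
\[
x=\frac{\sin b\theta}{\sin(b-a)\theta},\qquad y=-\frac{\sin a\theta}{\sin(b-a)\theta}.
\]
Then $xz^a+yz^b=1$. These functions are analytic at $\theta_0$, where all three sines have simple zeros. If $\theta_0=0$, then $x+y=1$ and $ax+by=0$ at $\theta=0$, so $1$ is a multiple root of~\eqref{eq:two}. By Descartes' rule of signs, it is a double root and there is no other positive root.
\end{proof}

\subsubsection{Generic arcs}

Let $\K$ be the field of germs of meromorphic functions of $\xi$ at $\xi=0$. A \emph{generic arc} is a real analytic germ $\xi\mapsto\Gamma(\xi)\in\M(\G)$ whose entries on the edges are algebraically independent over $\C$, and whose characteristic polynomial splits over $\K$. Its eigenvalues $\lambda_1,\ldots,\lambda_q$ in $\K\setminus\{0\}$ are called its \emph{branches}. They are bounded, hence holomorphic at $0$.

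\begin{lemma}\label{lem:arc}
For every $\theta_0$ and either sign, there is a generic arc with $\Gamma(0)=A_{\theta_0}$ and with a branch $e^{i\theta_0}(1\pm i\xi^{n!}+O(\xi^{2\cdot n!}))$.
\end{lemma}

\begin{proof}
Consider $A_{\theta_0\pm\xi}+\xi^{2n}Y(\xi)$, where $Y$ has an entry of the form $e^{c\xi}$, $c\in\R$, on each edge. These exponentials generate a field of infinite transcendence degree. We can thus choose the entries algebraically independent over the field generated by $\C$, $\xi$ and the entries of $A_{\theta_0\pm\xi}$. After $\xi$ is replaced by $\xi^{n!}$, the characteristic polynomial splits by Puiseux's theorem. Its value at $e^{i(\theta_0\pm\xi^{n!})}$ vanishes to order at least $2n\cdot n!$, so one of its $n$ factors vanishes to order at least $2\cdot n!$.
\end{proof}

\begin{lemma}\label{lem:branches}
The branches of a generic arc are distinct, and there are $\pi_j\in U\otimes\K$ with
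\begin{equation}\label{eq:spectral}
\dg(\Gamma^k)=\sum_{j=1}^q\lambda_j^k\pi_j\qquad\text{for all }k\ge n .
\end{equation}
For each $j$, the coordinates of $\pi_j$ in a basis of $U$ are linearly independent over $\C$. If $\lambda_i/\lambda_j$ is constant, then $(\lambda_i/\lambda_j)^d=1$. If $d=2$, the branches come in pairs $\pm\lambda$ with equal vectors $\pi$.
\end{lemma}

\begin{proof}
The polynomial $Q:=\det(I-A)$ in the edge variables is irreducible. Facts of this kind are classical (see~\cite{Mu}), and the argument is short. The monomials of $Q$ correspond to families of disjoint cycles. Suppose $Q=Q_1Q_2$ with $Q_i(0)=1$. As $Q$ has degree one in each variable, the factors have no variable in common, and the monomials of $Q$ are exactly the products of their monomials. So every cycle belongs to one factor, and cycles belonging to different factors are disjoint. By strong connectivity, one factor contains all the cycles, and the other is constant.

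The homogenization $\chi(s):=s^qQ(A/s)$, $q=\deg Q$, is therefore irreducible, and it is monic in $s$. By Gauss's lemma, it remains irreducible over the subfield of $\K$ generated by $\C$ and the entries of $\Gamma$. Since $\det(sI-\Gamma)=s^{n-q}\chi(s)$, the branches are distinct and Galois conjugate.

Let $\pi_j$ be the diagonal of the spectral projection of $\lambda_j$. Then~\eqref{eq:spectral} holds, and $\pi_j\in U\otimes\K$ by Lemma~\ref{lem:U} and the invertibility of Vandermonde matrices. Suppose that $\langle c,\pi_j\rangle=0$ for some $c\in\C^n$ and some $j$. By conjugacy this holds for all $j$. By algebraic independence, $\langle c,\dg(A^k)\rangle=0$ for all $A\in\M(\G)$ and $k\ge n$. Taking for $A$ the adjacency matrix of a cycle and for $k$ a multiple of its length gives $c\perp U$. This proves the linear independence.

If $\lambda_i=\omega\lambda_j$ with $\omega\in\C$, irreducibility gives $\chi(\omega s)=\omega^q\chi(s)$. Hence $\omega^a=1$ for every cycle length $a$, and $\omega^d=1$. If $d=2$, then $\chi$ is even, and $\dg(\Gamma^k)=0$ for odd $k$. The last claim now follows from~\eqref{eq:spectral} and the Vandermonde matrix of the distinct squares $\lambda_j^2$.
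\end{proof}

The next lemma, proved in the Appendix, isolates a single branch in~\eqref{eq:spectral}. We write $d\N:=\{0,d,2d,\ldots\}$ and fix a basis of $U$.

\begin{lemma}\label{lem:inversion}
For every generic arc there is a nonzero polynomial $\mathfrak b\in\C[k]$ with the following property. For each branch $\lambda_j$ and each basis vector $u$ of $U$, there are finitely many $p_l\in\K[k]$ such that
\begin{equation}\label{eq:inversion}
\sum_lp_l(\xi,k)\,\partial_\xi^l\dg(\Gamma(\xi)^k)=\mathfrak b(k)\lambda_j(\xi)^ku\qquad\text{for all }k\in d\N .
\end{equation}
\end{lemma}

\subsubsection{A reference ensemble}

Call a branch $\lambda$ \emph{small} if $\lambda(0)=0$. Otherwise, call it \emph{radial} if $\arg\lambda(\xi)$ is constant for real $\xi$, and \emph{turning} if not. Since $\Gamma$ is real, $\lambda^*(\xi):=\overline{\lambda(\bar\xi)}$ is also a branch. For a radial branch, $\lambda^*/\lambda$ is constant. By Lemma~\ref{lem:branches}, a radial branch is therefore real if $d=1$, and real or purely imaginary if $d=2$.

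With each generic arc we associate an $\varepsilon>0$, small enough that the following hold:
\begin{itemize}
\item Near the disc $|\xi|\le\varepsilon$, the arc and its branches are holomorphic, and the $\pi_j$ and the coefficients of the $p_l$ are holomorphic except at $0$.
\item On $[0,\varepsilon]$, small branches satisfy $|\lambda_j|\le1/4$, and the others satisfy $|\lambda_j-\lambda_j(0)|<|\lambda_j(0)|/2$.
\item On $(0,\varepsilon]$, turning branches satisfy $\im(\lambda_j'/\lambda_j)\ne0$.
\end{itemize}
Consider the ellipse $\xi(\tau):=\varepsilon(1-\cos\tau)/2$, $R(\tau):=2+\sin\tau$, and the region below its upper half,
\[
\mathcal D:=\{(\xi(\tau),r):0<\tau<\pi,\ 0<r<R(\tau)\}.
\]
Choose an integer $M\ge0$ such that all $\xi^M\pi_j$ are holomorphic at $0$. Let $\mu_\Gamma$ be the image of the measure $\xi(\tau)^M\dd\tau\,\dd\rho$ on $[0,2\pi]\times[0,1]$ under the map $(\tau,\rho)\mapsto\rho R(\tau)\Gamma(\xi(\tau))$. The change of variables $(\xi,r)=(\xi(\tau),\rho R(\tau))$ has bounded Jacobian, so for continuous $F$,
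\begin{equation}\label{eq:lower}
\int_{\mathcal D}|F(r\Gamma(\xi))|\,\xi^M\dd\xi\,\dd r\le C\int|F|\,\dd\mu_\Gamma .
\end{equation}

For a turning branch, the map $(\xi,r)\mapsto r\lambda_j(\xi)$ is injective on $[0,\varepsilon]\times(0,\infty)$ and is a diffeomorphism from $\mathcal D$ onto an open set $\Pi_j$, which we call a \emph{petal}. The petal is invariant under multiplication by numbers in $(0,1]$. It contains the open sector of radius $|\lambda_j(0)|$ between the directions of $\lambda_j(0)$ and $\lambda_j(\varepsilon)$.

We now select finitely many arcs. By Lemma~\ref{lem:arc}, each direction is flanked on both sides by such sectors of radius one. By compactness, finitely many of these sectors cover the open unit disc, up to finitely many rays. We select the corresponding arcs, and let $\kappa>1$ exceed the spectral radii of all matrices in the supports of their measures $\mu_\Gamma$.

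We add one more arc, namely $\kappa$ times an arc of Lemma~\ref{lem:arc} with $\theta_0=0$, with its $\varepsilon$ chosen after the scaling. It has two turning branches $\lambda,\lambda^*$ with value $\kappa$ at $0$. By Lemma~\ref{lem:angles}, it has no positive radial branch, and hence, if $d=2$, no real radial branch. The sectors of $\lambda$ and $\lambda^*$ cover a set
\[
T=\{s:0<|s|<\kappa,\ |\arg s|<\theta_1\},\qquad\theta_1>0,
\]
up to the positive axis. If $d=2$, we enlarge $T$ to $T\cup(-T)$, using the branches $-\lambda,-\lambda^*$.

Let $\mu_0$ be the sum of the measures $\mu_\Gamma$ of the selected arcs. Let $\Omega$ be the union of the open unit disc, the set $T$, and all petals of the selected arcs. It is open, bounded and star-shaped about $0$. It contains $[0,\kappa)$, and also $(-\kappa,0]$ if $d=2$.

Let $U_\C$ be the complexification of $U$. We call a compactly supported $U_\C$-valued measure $\nu$ \emph{decaying} if
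\begin{itemize}
\item $d=1$ and $\supp\nu\subset(-\infty,0)$, or
\item $d=2$ and $\nu$ is an absolutely continuous measure on the imaginary axis.
\end{itemize}
In the first case, $\int e^{ts}\dd\nu(s)$ decays exponentially. In the second, $\int\cosh(ts)\dd\nu(s)\to0$ by the Riemann--Lebesgue lemma.

\begin{lemma}\label{lem:compact}
There are a $U_\C$-valued measure $\nu_0$ with compact support in $\Omega$ and a decaying measure $\nu_1$ such that
\[
\int\dg(A^k)\,\dd\mu_0(A)=\int s^k\,\dd(\nu_0+\nu_1)(s)\qquad\text{for all }k\ge0 .
\]
\end{lemma}

\begin{proof}
We treat one selected arc at a time. Write $\dg(\Gamma^k)=\sum_j\lambda_j^k\pi_j+v_k$. Then $v_k=0$ for $k\ge n$, and each $\xi^Mv_k$ is holomorphic with values in $U_\C$. For $k=0$, this uses condition (1). The $v_k$ thus contribute a finitely supported sequence in $U_\C$. By Cauchy's formula, this is the moment sequence of a measure on the circle $|s|=1/2$.

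With $\Lambda_j(\tau):=R(\tau)\lambda_j(\xi(\tau))$, the branch $\lambda_j$ contributes
\begin{equation}\label{eq:branch}
\int_0^1\!\!\int_0^{2\pi}(\rho\Lambda_j(\tau))^k\,\xi(\tau)^M\pi_j(\xi(\tau))\,\dd\tau\,\dd\rho .
\end{equation}
This is the $k$th moment of a $U_\C$-valued measure on the compact set of points $\rho\Lambda_j(\tau)$. This set lies in $\Omega$ if the branch is small. By the choice of $\kappa$ and of the last arc, it also lies in $\Omega$ if the branch is radial and positive, or radial and real with $d=2$. For a negative radial branch with $d=1$, we assign the part of the measure on $[-1/2,0]$ to $\nu_0$ and the rest to $\nu_1$. For an imaginary radial branch, the integration over $\rho$ makes the measure absolutely continuous, and we assign it to $\nu_1$.

Finally, let the branch be turning. Then $\Lambda_j$ is the image of the ellipse under the injective map $(\xi,r)\mapsto r\lambda_j(\xi)$, so it is an analytic Jordan curve whose interior lies in $\Pi_j$. The curve is regular, because
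\[
\frac{\Lambda_j'(\tau)}{\Lambda_j(\tau)}=\frac{\cos\tau}{R(\tau)}+\frac{\varepsilon\sin\tau}{2}\,\frac{\lambda_j'}{\lambda_j}(\xi(\tau))
\]
has nonzero imaginary part when $\sin\tau\ne0$, and equals $\pm1/2$ otherwise. Hence, for a small real $\eta$ of the appropriate sign, $\Lambda_j(\tau+i\eta)\in\Pi_j$ for all real $\tau$. The integrand in~\eqref{eq:branch} is periodic in $\tau$ and holomorphic in a strip independent of $k$, so we may replace $\tau$ by $\tau+i\eta$. The resulting measure has compact support in $\Omega$.
\end{proof}

Let $\mathcal P$ be the space of polynomials $h(s)=\sum_{k\in d\N}h_ks^k$ with $h_k\in U_\C$. Let $\mathfrak b$ now denote the product of the polynomials of Lemma~\ref{lem:inversion} over the selected arcs. After multiplying the $p_l$ by polynomials in $k$, identity~\eqref{eq:inversion} holds for all these arcs with this $\mathfrak b$. For $h\in\mathcal P$, put
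\[
F_h(A):=\sum_k\langle h_k,\dg(A^k)\rangle,\qquad h^\flat(s):=\sum_k\mathfrak b(k)h_ks^k .
\]

\begin{lemma}\label{lem:estimate}
For every compact $L\subset\Omega$ there is a constant $C$ such that $\sup_L|h^\flat|\le C\|F_h\|_{\mathrm{L}^1(\mu_0)}$ for all $h\in\mathcal P$.
\end{lemma}

\begin{proof}
Fix a petal $\Pi_j$ of a selected arc $\Gamma$ and a basis vector $u$ of $U$. By~\eqref{eq:inversion},
\begin{equation}\label{eq:operator}
\langle h^\flat(r\lambda_j(\xi)),u\rangle=\sum_lp_l(\xi,r\partial_r)\,\partial_\xi^l\big[F_h(r\Gamma(\xi))\big]\qquad\text{on }\mathcal D .
\end{equation}
Let $s_0\in\Pi_j$ and $\delta:=\dist(s_0,\partial\Pi_j)$. Take a smooth function $\psi$ of integral one, radial about $s_0$ and supported in $|s-s_0|\le\delta/2$, whose derivatives of order $i$ are $O(\delta^{-2-i})$. By the mean value property, $h^\flat(s_0)$ is the area integral of $\psi h^\flat$.

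In this integral we substitute $s=r\lambda_j(\xi)$, insert~\eqref{eq:operator}, and integrate by parts. The substitution and its Jacobian, which has constant sign, have bounded derivatives of every order on $\mathcal D$. The coefficients of the $p_l$ and their derivatives are bounded by powers of $1/\xi$. On the support of $\psi$ we have $\xi\ge c\delta$, because $r\lambda_j(0)\notin\Pi_j$ gives
\[
\delta/2\le|r\lambda_j(\xi)-r\lambda_j(0)|\le C\xi .
\]
Using~\eqref{eq:lower} and letting $u$ run through the basis, we find constants $C$ and $K$, common to all petals and independent of $h$ and $s_0$, such that
\begin{equation}\label{eq:petal}
|h^\flat(s_0)|\le C\dist(s_0,\partial\Pi_j)^{-K}\|F_h\|_{\mathrm{L}^1(\mu_0)} .
\end{equation}
This is a locally uniform bound on the petals.

Let $\Omega'$ be the union of the open unit disc and $T$. Let $Z$ be the union of the circles $|s|=1$, $|s|=\kappa$ and the finitely many lines carrying the sides of the sectors used to cover $\Omega'$. Each $s\in\Omega'\setminus Z$ lies in one of these sectors, so~\eqref{eq:petal} yields $|h^\flat(s)|\le C\dist(s,Z)^{-K}\|F_h\|_{\mathrm{L}^1(\mu_0)}$. The function $\log\dist(\cdot,Z)$ is locally integrable and $\log|h^\flat|$ is subharmonic. Averaging over discs therefore gives a locally uniform bound on all of $\Omega'$.
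\end{proof}

\subsubsection{Correction of the reference ensemble}

The last step is an approximation argument of Runge type, similar in spirit to the approximation of planar domains by quadrature domains~\cite{Gu}.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Choose an open neighborhood $O_1$ of $\supp\nu_0\cup\{0\}$ with compact closure in $\Omega$, and put $O:=\bigcup_{0<r\le1}rO_1$. Then $O$ is open and star-shaped, and its closure is a compact subset of $\Omega$. Fix a positive integer $N$ larger than the real parts of all roots of $\mathfrak b$. For $h\in\mathcal P$, let $h_{\ge N}$ be the sum of its terms of degree at least $N$. We claim that
\begin{equation}\label{eq:tail}
\sup_O|h_{\ge N}|\le C\|F_h\|_{\mathrm{L}^1(\mu_0)} .
\end{equation}

By Cauchy's estimates at the origin and Lemma~\ref{lem:estimate}, this bound holds with $(h^\flat)_{\ge N}=\mathfrak b(s\partial_s)h_{\ge N}$ in place of $h_{\ge N}$. It remains to remove the linear factors of $\mathfrak b$ one at a time. If $f=(s\partial_s-c)f_1$, where $f_1$ is a polynomial divisible by $s^N$ and $\re c<N$, then
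\[
f_1(s)=\int_0^1f(rs)\,r^{-c-1}\dd r .
\]
By the Schwarz lemma and the star shape of $O$, we have $|f(rs)|\le Cr^N\sup_O|f|$ for $s\in O$ and $0<r\le1$. Thus $\sup_O|f_1|\le C\sup_O|f|$, which proves~\eqref{eq:tail}.

Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions from $O$ to $U_\C$. A $U_\C$-valued measure $\nu$ with compact support in $O$ defines a continuous functional $\ell_\nu(h):=\int\langle h,\dd\nu\rangle$ on $\mathcal H$. Let $\mathcal S\subseteq\mathcal H^*$ be the subspace obtained in this way from decaying measures. A function annihilated by $\mathcal S$ vanishes on a segment, and hence on $O$. Therefore $\mathcal S$ is dense in $\mathcal H^*$.

In particular, restriction maps $\mathcal S$ onto the dual of the finite-dimensional space of polynomials of degree less than $N$. Fix a linear right inverse of this map. We approximate $\ell_{\nu_0}$ by an element of $\mathcal S$ and remove the error on these polynomials with the right inverse. For any $\eta>0$, this gives a decaying measure $\nu_2$ such that $\ell:=\ell_{\nu_0}-\ell_{\nu_2}$ has norm at most $\eta$ and vanishes on all polynomials of degree less than $N$. By~\eqref{eq:tail},
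\[
|\ell(h)|=|\ell(h_{\ge N})|\le C\eta\,\|F_h\|_{\mathrm{L}^1(\mu_0)}\qquad\text{for all }h\in\mathcal P,
\]
with $C$ independent of $\eta$.

Take $\eta\le1/(2C)$. By the Hahn--Banach theorem, there is a complex function $f\in\mathrm{L}^\infty(\mu_0)$ with $|f|\le1/2$ and $\int F_hf\,\dd\mu_0=\ell(h)$ for all $h\in\mathcal P$. We apply this to monomials. Since $\dg(A^k)\in U$ for all $k\ge0$, Lemma~\ref{lem:compact} gives
\[
\int\dg(A^k)\,(1-f)\,\dd\mu_0=\int s^k\,\dd(\nu_1+\nu_2)\qquad\text{for all }k\in d\N .
\]
For all other $k$, the left side is zero. Summing the exponential series, we obtain
\[
\int\dg(e^{tA})\,(1-f)\,\dd\mu_0=
\begin{cases}\int e^{ts}\,\dd(\nu_1+\nu_2)&\text{if }d=1,\\[2pt] \int\cosh(ts)\,\dd(\nu_1+\nu_2)&\text{if }d=2.\end{cases}
\]
The right side tends to zero, and does so exponentially if $d=1$. Taking real parts, the same is true of $\int\dg(e^{tA})\,\dd\mu$ for $\mu:=(1-\re f)\mu_0$. This is a positive measure with the same support as $\mu_0$.

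Finally, normalize $\mu$ and average it over the conjugations $A\mapsto DAD$, with $D$ diagonal and $D^2=I$. These preserve $\M(\G)$. The averaging keeps the diagonal of $\int e^{tA}\dd\mu$ and makes all other entries zero. The support of the resulting law is a finite union of continuous images of a rectangle, each containing the zero matrix, so it is a continuous image of $[0,1]$. Lemma~\ref{lem:peano} now provides the required $A\in\V(\G)$.
\end{proof}

\begin{example}
For $n\ge3$, add the edge $(\alpha_{n-1},\alpha_1)$ to the cycle $\alpha_1\alpha_2\cdots\alpha_n\alpha_1$. The cycle lengths are $n-1$ and $n$, so $d=g=1$, and the pattern is structurally exponentially averaged stable. Yet every matrix in $\M(\G)$ has trace zero, so every individual system preserves volume.
\end{example}

\section{Conclusions}

Structural averaged stability is determined by three features of each strong component: the linear span of its cycles, its period, and a congruence condition that matters only when no two cycles are disjoint. The ensembles obtained in the general proof are continuous, but they are not explicit and in general not differentiable in $\sigma$. We do not know how the answer changes if $A$ is required to be smooth or analytic, nor how large $\sup_\sigma\|A(\sigma)\|$ must be to achieve a given rate of decay.

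\appendix

\section{Isolating one eigenvalue}

Separating the terms of a sum by differentiation is Abel's method for functional equations (see~\cite{PP}). The polynomial $\mathfrak b$ is an analogue of the Bernstein--Sato polynomial~\cite{Be}. The proof below uses no results from either theory.

\begin{proof}[Proof of Lemma~\ref{lem:inversion}]
Let $J$ index all branches if $d=1$, and one branch from each pair $\pm\lambda$ if $d=2$. By Lemma~\ref{lem:branches}, the germs $\omega_j:=\lambda_j'/\lambda_j$, $j\in J$, are distinct. Treat $k$ as an indeterminate, and let a prime denote differentiation in $\xi$. On the free $\K[k]$-module $\mathcal M:=(U\otimes\K[k])^J$, define
\[
(\nabla v)_j:=v_j'+k\omega_jv_j .
\]
For every integer value of $k$, we then have
\begin{equation}\label{eq:nabla}
\partial_\xi\sum_{j\in J}\lambda_j^kv_j=\sum_{j\in J}\lambda_j^k(\nabla v)_j .
\end{equation}
Let $\pi:=(\pi_j)_{j\in J}$, and let $\mathcal N$ be the submodule generated by the $\nabla^l\pi$, $l\ge0$. It is invariant under $\nabla$.

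\emph{Step 1: $\mathcal N$ has full rank.}
Write $v_{ji}$ for the coordinates of $v_j$ in the basis of $U$. Let $W$ be the space of vectors $(c_{ji})$ over $\K(k)$ with $\sum c_{ji}v_{ji}=0$ for all $v\in\mathcal N$. Differentiating this relation shows that $(c_{ji}'-k\omega_jc_{ji})$ also belongs to $W$.

Suppose that $W\ne0$. Choose a nonzero $c\in W$ of minimal support, normalized so that $c_{j_0i_0}=1$ for some pair of indices. The vector with coordinates $c_{ji}'-k(\omega_j-\omega_{j_0})c_{ji}$ lies in $W$ and has smaller support. Hence
\[
c_{ji}'=k(\omega_j-\omega_{j_0})c_{ji}\qquad\text{for all }j,i .
\]
Differentiation in $\xi$ does not increase the degree of a rational function of $k$. Therefore $c_{ji}=0$ for $j\ne j_0$. Moreover $c_{j_0i}'=0$, so $c_{j_0i}\in\C(k)$. Clearing denominators in $\sum_ic_{j_0i}\pi_{j_0i}=0$ and comparing powers of $k$ gives a nontrivial linear relation over $\C$ among the coordinates of $\pi_{j_0}$. This contradicts Lemma~\ref{lem:branches}.

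\emph{Step 2: The annihilator has constant coefficients.}
By Step 1, the ideal of all $p\in\K[k]$ with $p\mathcal M\subseteq\mathcal N$ is nonzero. Let $\mathfrak b_0$ be its monic generator. The identity $\mathfrak b_0'v=\nabla(\mathfrak b_0v)-\mathfrak b_0\nabla v$ shows that $\mathfrak b_0'$ belongs to the ideal. It has smaller degree, so it is zero, and $\mathfrak b_0\in\C[k]$.

\emph{Step 3: The formula.}
Let $v\in\mathcal M$ have the entry $u$ in position $j$ and zero elsewhere. Write $\mathfrak b_0v=\sum_l\tilde p_l\nabla^l\pi$ with $\tilde p_l\in\K[k]$. By~\eqref{eq:nabla} and~\eqref{eq:spectral}, for $k\in d\N$ with $k\ge n$,
\[
\mathfrak b_0(k)\lambda_j^ku=\frac1d\sum_l\tilde p_l(\xi,k)\,\partial_\xi^l\dg(\Gamma^k).
\]
After multiplication by $k(k-1)\cdots(k-n+1)$, this holds for all $k\in d\N$, which is~\eqref{eq:inversion}. If $d=2$, the same identity serves for the branch $-\lambda_j$.
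\end{proof}

\end{document}
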